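# The Minimum Probe Overhead for Parallel Jobs beyond Exponential Service Times

Claude

*Autonomous unpublished manuscript*

## Abstract

A parallel job has *zero queueing delay* if its mean delay is asymptotically the mean size of its longest task. Weng and Wang asked how many probes per task, $d$, this requires with $N$ servers, $k$ tasks per job and load $\lambda$. They gave bounds, far apart, for exponential tasks under the batch-filling policy.

We find the threshold for broad classes of service time distributions, over all policies that dispatch to $kd$ uniformly sampled servers without knowing task sizes. Sizes are i.i.d., with a bounded density and a finite moment of order above one. The load is in the sub-Halfin–Whitt heavy-traffic regime, and $k$ scales suitably with $N$. A policy may drop a fraction $o(1-\lambda)$ of the jobs. Ours use finite buffers and drop a fraction $N^{-\omega(1)}$.

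For regular tails that are exponential or heavier, including phase-type, lognormal and Pareto, zero queueing delay is achievable if and only if
$$\frac{\ln(1-\lambda)}{\ln \mathbb E[e^{-dX}]}=o\Big(\mathbb E\big[\max_{i\le k}X_i\big]\Big).$$
A new policy, *batch-packing*, attains this threshold. Batch-filling attains it for exponential and stretched exponential tails. For power-law tails batch-filling fails throughout $1\le d\le c/(1-\lambda)$, although batch-packing can succeed with $d\to0$. For bounded tasks, and for Weibull-type tails lighter than exponential, the threshold is $d\sim1/(1-\lambda)$.

## 1 Introduction

A job that is split into parallel tasks is only as fast as its slowest task. Distributed schedulers such as Sparrow [3] therefore probe a random set of servers before placing a job. The number of probes per task, $d$, is the *probe overhead*.

Weng and Wang [1] asked how small $d$ can be if queueing is to have no first-order effect on job delay. They took $N$ servers, $k$ exponential tasks per job, and load $\lambda=1-\beta N^{-\alpha}$ with $0<\alpha<1/2$. For suitable ranges of $k$, they proved that batch-filling succeeds when $d=\omega\big(\frac1{(1-\lambda)\log k}\big)$ and fails when $d=e^{o(\log N/\log k)}$. They left open the location of the threshold and the case of general service times. Their simulations suggested that the distribution matters little.

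This paper shows that the distribution determines both the threshold and the right policy.

**Zero queueing delay and sampling policies.** Let $T$ be the delay of a job and $T^*$ the size of its longest task. Following [1], zero queueing delay means $\mathbb E[T-T^*]=o(\mathbb E[T^*])$. We optimize over all *sampling policies*. Such a policy probes $kd$ uniformly random servers and distributes the tasks among them by any rule that does not know the task sizes. As in the achievability result of [1], a very small fraction of jobs may be dropped.

**Batch-filling and batch-packing.** Batch-filling [2] sends each task in turn to the shortest sampled queue, so it spreads a job widely. With heavy-tailed sizes this is harmful, because every server used may hold a very long task of another job.

*Batch-packing* fixes a buffer size $B$ and uses as few of the shortest sampled queues as can hold the job. Tasks then wait mostly behind tasks of their own job, for which the job must wait anyway.

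**Challenges and our results.** We assume i.i.d. sizes with a bounded density and a moment above one, and a heavy-traffic scaling that contains the achievability regime of [1]. Section 2 gives the precise conditions. The central quantity is
$$h=\frac{\ln(1-\lambda)}{\ln\mathbb E[e^{-dX}]}.$$
Roughly, a server must hold $h$ tasks for its chance of running dry before its next probe to be $1-\lambda$. We prove the following.

- Every sampling policy has $\mathbb E[T-T^*]\ge(1-o(1))h-2$.
- Let $d\le2/(1-\lambda)$ and $1+h\ll B\ll k/\log N$. Under batch-packing, a job is then asymptotically as fast as if it were split evenly over $k/B$ private servers. No condition on the shape of the tail is needed.
- For regular tails that are at least exponential, zero queueing delay is therefore achievable exactly when $h=o(\mathbb E[T^*])$.
- For bounded tasks and light Weibull-type tails, almost every task must be sent to an idle server.

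For $\lambda=1-\beta N^{-\alpha}$ the thresholds are as follows.

| Task size distribution | Overhead needed for zero queueing delay |
|---|---|
| Bounded, or Weibull with shape $>1$ | $d\sim 1/(1-\lambda)$ |
| Phase-type, including exponential | $\ln(1+d)=\omega(\log N/\log k)$ |
| Shifted exponential | $d=\omega(\log N/\log k)$ |
| Pareto with shape $a>1$ | $d=\omega(k^{-1/a}\log N)$ |

Batch-filling with a suitable buffer attains the first three rows, but it can be far from optimal in the last. Take Pareto tasks of shape 2, $k=N^{0.1}$ and $\lambda=1-N^{-0.3}$. Batch-filling fails for every $d$ between $1$ and $cN^{0.3}$, while batch-packing succeeds with $d=N^{-0.04}$.

The main difficulty is achievability. With general service times the queue lengths are not Markov and there is no evident monotonicity. Yet the idle fraction must be controlled on the scale $1-\lambda$. We use an exact drift identity for a time-smoothed backlog, together with pathwise estimates over windows of length $B$.

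**Notation.** Limits are taken as $N\to\infty$, and $f\ll g$ means $f=o(g)$. An event is *negligible* if its probability is $N^{-\omega(1)}$. Its complement holds *with overwhelming probability* (w.o.p.). Error terms in such statements are deterministic.

**Related work.** Ying, Srikant and Kang [2] introduced batch-filling and found its mean-field limit for exponential sizes at fixed load. Hellemans, Kielanski and Van Houdt [4] computed its maximum queue length for non-exponential sizes, assuming that the cavity method is exact. Their formula already contains the Laplace transform that appears in $h$, and the threshold $1/(1-\lambda)$ for vanishing task waiting. For exponential sizes at fixed load, that threshold also appears in [5]. These papers do not analyze job delay.

Job delay under random routing is studied in [6], and workload-based placement of multi-component jobs in [10]. For single-task jobs, [8] treats power-of-$d$ choices in the sub-Halfin–Whitt regime, [7] proves zero waiting for Coxian sizes, and [9] treats certain non-exponential cases at fixed load.

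Three ideas used here come from elsewhere. Grouping independent tasks into chunks goes back to Kruskal and Weiss [12]. Seen from one server, batch-packing resembles an $(s,S)$ inventory rule [13]. The smoothed backlog is based on Reed's infinite-server representation of many-server queues [11].

## 2 Model

There are $N$ first-come-first-served servers, each with its own queue. Jobs arrive as a Poisson process of rate $N\lambda/k$. Each job has $k$ tasks, whose sizes are i.i.d. copies of a variable $X$. The law of $X$ does not depend on $N$. Write
$$\bar F(x)=\mathbb P\{X>x\},\qquad \varepsilon=1-\lambda,$$
and let $S_n$ be a sum of $n$ independent copies of $X$. We assume:

- **(A1)** $\mathbb E[X]=1$, $\mathbb E[X^p]<\infty$ for some $p\in(1,2]$, and $X$ has a density bounded by $f_{\max}$.
- **(A2)** $\varepsilon\to0$, $\ \log N\ll k\ll N\varepsilon^2/\log N$, and $k/\mathbb E[T^*]=\Omega(\log N)$.

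The queue length $Q_i$ includes the task in service. A task is placed at *position* $\ell$ if $\ell-1$ tasks are ahead of it. A *space* is an unoccupied position. A job *uses* a server if it places a task there.

**Sampling policies.** Each job samples a uniformly random set of $m=kd\le N$ servers, independently of the past. We allow $d<1$. Each task is at once sent to a sampled server or discarded. The decision may use the entire history, including the ages of running tasks, but no further information about sizes.

A job is *dropped* if any of its tasks is discarded, and *admitted* otherwise. Steady state means a stationary version of the system with finite queues. With $p_{\rm d}$ the dropping probability, a policy achieves **zero queueing delay** if
$$p_{\rm d}=o(\varepsilon)\qquad\text{and}\qquad \mathbb E[T-T^*\mid\text{admitted}]=o(\mathbb E[T^*]).$$
The first condition prevents a policy from escaping heavy traffic by shedding load. Note that $T^*$ is independent of admission.

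**Two policies with buffer size $B$.** *Batch-filling* assigns the tasks one at a time to a currently shortest sampled queue. *Batch-packing* sorts the sampled queues by increasing length, takes the shortest prefix with at least $k$ spaces, and runs batch-filling on that prefix. Ties are broken at random. If the whole sample has fewer than $k$ spaces, both policies fill it and discard the surplus.

Under batch-packing the prefix has at least $k/B$ queues. By minimality, each of them receives a task and fewer than $B$ spaces remain. Their final lengths differ by at most one. Hence, when $1\ll B\ll k$,
$$\text{every queue used by batch-packing ends with length at least } B-B^2/k-1=B-o(B).\tag{1}$$

Both policies have a steady state. Fix $N$ and start empty. The probability that a given residual service time exceeds $K$ is $O(\sum_{n\ge0}\bar F(K+n))$, uniformly in time. So the system is empty with probability bounded away from zero, and it regenerates with finite mean cycle length.

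**The critical height.** Let
$$\psi(\theta)=-\ln\mathbb E[e^{-\theta X}],\qquad h=\frac{\ln(1/\varepsilon)}{\psi(d)}.$$
The function $\psi$ is increasing and concave, with $\psi(0)=0$ and $\psi'(0)=1$.

**Tail classes.** Let $\Lambda=-\ln\bar F$. The tail is *Weibull-type with shape* $\gamma>0$ if $\Lambda(x)\sim c_Fx^\gamma$ for some $c_F>0$. It is a *power law* if $\bar F$ is regularly varying with index $-a<-1$. We call it

- **at least exponential** if it is a power law, or if all moments are finite and $\Lambda(x)/x$ is asymptotic to a positive nonincreasing function;
- **superexponential** if $X$ is bounded or the tail is Weibull-type with shape $\gamma>1$.

The first class contains the phase-type and lognormal laws and all Weibull-type tails with $\gamma\le1$. The two classes do not exhaust all distributions.

## 3 Main Results

Assumptions (A1) and (A2) are in force throughout this section.

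### Achievability Results

The first theorem says that a buffer much larger than $h$ is enough, and that jobs use only queues that are short compared with the buffer.

**Theorem 3.1.** *Let $d\le2/\varepsilon$ and $1+h\ll B\ll k/\log N$. Under batch-filling or batch-packing with buffer size $B$, there is an integer $s=o(B)$ with the following property. In steady state, w.o.p., an arriving job is admitted and uses only queues of length at most $s$.*

Let $M(n,b)$ be the expected maximum of $n$ independent copies of $S_b$.

**Theorem 3.2.** *Under the assumptions of Theorem 3.1, batch-packing satisfies*
$$\mathbb E[T\mid\text{admitted}]=(1+o(1))\,M(\lfloor k/B\rfloor,B).$$

**Theorem 3.3.** *Zero queueing delay is achieved, with $p_{\rm d}=N^{-\omega(1)}$, in the following cases.*

*(a) By batch-packing, if the tail is at least exponential and $h=o(\mathbb E[T^*])$.*

*(b) By batch-filling, if the tail is Weibull-type with shape $\gamma\le1$ and $h=o(\mathbb E[T^*])$.*

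*(c) By either policy with $B=1$, if $\liminf d\varepsilon>1$.*

*In (a) and (b), take any $B$ with $1+h\ll B\ll\mathbb E[T^*]$ when $d\le2/\varepsilon$, and $B=1$ otherwise.*

### Impossibility Results

**Theorem 3.4.** *Under any sampling policy, for every $N$ and $\ell\ge1$, the expected number of tasks that a job places at position $\ell$ is at most*
$$kd\,(\varepsilon+p_{\rm d})\,e^{(\ell-1)\psi(d)}.\tag{2}$$
*If $p_{\rm d}=o(\varepsilon)$, then $\mathbb E[T-T^*\mid\text{admitted}]\ge(1-o(1))h-2$.*

**Theorem 3.5.** *(a) If the tail is superexponential and $\liminf d\varepsilon<1$, no sampling policy achieves zero queueing delay.*

*(b) If the tail is a power law, there is $c_0>0$ such that batch-filling with $1\le d\le c_0/\varepsilon$ does not achieve zero queueing delay, for any finite or infinite buffer size.*

Since $\mathbb E[T^*]\to\infty$ when $X$ is unbounded, the two sets of results match.

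**Corollary 3.6.** *For a tail that is at least exponential, some sampling policy achieves zero queueing delay if and only if $h=o(\mathbb E[T^*])$. For a superexponential tail, this is possible if $\liminf d\varepsilon>1$ and impossible if $\liminf d\varepsilon<1$.*

The table in Section 1 follows. Indeed, $\psi(d)=\Theta(\ln(1+d))$ for phase-type laws, and $\psi(d)=\Theta(d)$ when $X$ is bounded away from zero.

## 4 Proofs for Achievability Results (Theorems 3.1–3.3)

We first state five lemmas, which are proved in Appendix A. The first three concern either policy in steady state, under the assumptions of Theorem 3.1.

Let $I(t)$ be the number of idle servers and $\bar Q(t)$ the average queue length. Let $q_\eta(t)$ be the smallest integer $q$ such that at least $\eta N$ queues have length at most $q$. Put $z=0$ for batch-filling and $z=\frac12$ for batch-packing.

**Lemma 4.1 (Drift).** *Fix constants $y<y'$. If the event $\{\bar Q(0)>yB,\ I(0)>\varepsilon N/2\}$ is negligible, then so is $\{\bar Q(0)>y'B\}$.*

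**Lemma 4.2 (State-space collapse).** *Fix $\eta\in(0,1)$ and let $x=q_\eta(0)/B$. W.o.p.,*
$$z+\tfrac12x^2-4\eta\ \le\ \bar Q(0)/B\ \le\ z+x+3\eta.$$

**Lemma 4.3 (Idleness).** *Fix $\delta\in(0,1)$, and let $\eta=\delta/10^4$ and $j=\lfloor\delta B/12\rfloor$. The event $\{q_\eta(0)>\delta B,\ I(3j)>\varepsilon N/2\}$ is negligible.*

The next lemma says when tasks can be run in series at no first-order cost.

**Lemma 4.4 (Serialization).** *Let the tail be at least exponential, let $1\ll B\ll\mathbb E[T^*]$, and put $y_0=\sqrt{B\,\mathbb E[T^*]}$. For fixed $\delta\in(0,\frac13)$, uniformly in $y\ge y_0$,*
$$\mathbb P\Big\{S_B>(1+4\delta)y,\ \max_{i\le B}X_i\le y\Big\}=o\big(B\bar F(y)\big).\tag{3}$$
*Moreover, $M(\lfloor k/B\rfloor,B)\le(1+o(1))\mathbb E[T^*]$.*

**Lemma 4.5 (Idle servers only).** *Let $b\ge1$ be an integer with $b\ll k/\log N$ and $\liminf d\varepsilon b>1$. Cut each job into $\lceil k/b\rceil$ groups of at most $b$ tasks. Send the groups to distinct sampled idle servers, and discard any that are left over. Then $p_{\rm d}=N^{-\omega(1)}$. This holds for any mean-one sizes, even if they are dependent within a job.*

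**Proof sketch for Theorems 3.1–3.3.** If $\bar Q$ is noticeably above $zB$, then few queues are short (Lemma 4.2). So very few servers are idle (Lemma 4.3), and the backlog drains (Lemma 4.1). Hence $\bar Q\le(z+o(1))B$, and the other half of Lemma 4.2 shows that short queues are plentiful.

Under batch-packing a job then has only $o(k)$ tasks of other jobs ahead of it. The running ones could still be biased toward long tasks. We rule this out by showing that each is met at most once.

### 4.1 Proof of Theorem 3.1

Fix $\delta\in(0,\frac1{16})$, and take $\eta$ and $j$ as in Lemma 4.3. W.o.p., the event $I(3j)>\varepsilon N/2$ implies $q_\eta(0)\le\delta B$. By Lemma 4.2 it then implies $\bar Q(0)\le(z+\delta+3\eta)B$. At most $3jN+o(NB)$ tasks arrive in $(0,3j]$ w.o.p., so it also implies $\bar Q(3j)\le(z+1.3\delta)B$.

By stationarity and Lemma 4.1, $\bar Q(0)\le(z+1.5\delta)B$ w.o.p. The lower bound in Lemma 4.2 now gives $q_\eta(0)\le2\sqrt\delta B$ w.o.p.

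A Poisson arrival sees this state, and w.o.p. it samples at least $\eta m/3$ queues of length at most $2\sqrt\delta B$. Since $\psi(d)\le d$, we have $k/m=1/d=o(B)$. These queues can therefore hold the job with $o(B)$ tasks each. So under either policy the job is admitted and uses only queues of length at most $2\sqrt\delta B+o(B)$. Letting $\delta\to0$ slowly enough completes the proof. ∎

### 4.2 Proof of Theorem 3.2

*A crude bound.* The sizes of successive tasks at one server are i.i.d. The delay of the $n$th task is at most the total size of tasks $n-B+1,\dots,n$. So the long-run fraction of tasks with delay above $x$ is at most $\mathbb P\{S_B>x\}$. Under either policy, therefore,
$$\mathbb P\{T>x,\ \text{admitted}\}\le k\,\mathbb P\{S_B>x\}.\tag{4}$$
Hence $\mathbb E[T^p;\text{admitted}]\le kB^p\,\mathbb E[X^p]$. By Hölder's inequality, negligible events contribute $o(1)$ to the mean delay. It suffices to consider *good* jobs, meaning those that satisfy the conclusion of Theorem 3.1. We may take $s\ge1$.

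*Residual service times.* Call a service *low* if it begins at a departure that leaves between $1$ and $s$ tasks in the queue. Up- and down-crossings of a level alternate, so low services begin at the rate at which tasks are placed at positions $2,\dots,s+1$.

By (1), an assignment that fills any of these $s$ positions puts at least $B/2$ tasks on that server. The size of a service is independent of whether it is low. So low services longer than $y$ begin at rate at most $(2s/B)N\lambda\bar F(y)$.

Queue lengths do not decrease during a service. By (1), a service that begins on an idle server begins with a queue longer than $s$. So any service in progress on a server used by a good job is low. Also by (1), no second good job uses that server before the service ends.

Let $R_i$ be the residual times on the servers that a job uses, with $R_i=0$ for an idle server. Dividing the rate above by the job arrival rate gives
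$$\mathbb E\big[\#\{i:R_i>y\};\ \text{good}\big]\le(2s/B)\,k\,\bar F(y),\qquad y\ge0.$$
A good job uses at most $n=\lfloor k/(B-s)\rfloor+1$ servers. Pad the list of residuals with zeros to length $n$, and permute it at random. Since $n\ge k/B$,
$$\mathbb P\{\text{good},\ R_i>y\}\le2s\bar F(y)\quad\text{for every $i$ and every real } y.$$

*Comparison.* After the assignment, each used server holds at most $B$ tasks that have received no service. So on the good event $T\le\max_{i\le n}(R_i+V_i)$, where the $V_i$ are i.i.d. copies of $S_B$, independent of the $R_i$ and of that event. With $\Sigma=\sum_i\bar F(x-V_i)$,
$$\mathbb P\{\text{good},\ T>x\mid V\}\le\min\{1,2s\Sigma\}.$$
Let $w=\lceil\sqrt{sB}\,\rceil$, and let $V_i'$ be independent copies of $S_w$. Then
$$\mathbb P\Big\{\max_i(V_i+V_i')>x\ \Big|\ V\Big\}\ge1-e^{-w\Sigma}\ge\big(1-e^{-w/(2s)}\big)\min\{1,2s\Sigma\}.$$
Since $w/s\to\infty$, integrating over $x$ gives $\mathbb E[T;\text{good}]\le(1+o(1))M(n,B+w)$.

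The ratio $M(n,b)/(nb)$ is nonincreasing in $n$ by concavity. It is nonincreasing in $b$ by Jensen's inequality, because $S_{b+1}/(b+1)=\mathbb E[S_b/b\mid S_{b+1}]$. As $n\sim k/B$ and $w=o(B)$, the upper bound follows.

Conversely, by (1) an admitted job waits for $B-o(B)$ unstarted tasks on each of at least $k/B$ servers. The same monotonicity gives the lower bound. ∎

### 4.3 Proof of Theorem 3.3

Part (c) is Lemma 4.5 with $b=1$, where $T=T^*$. This also covers $d>2/\varepsilon$ in (a) and (b).

Now let $d\le2/\varepsilon$. By (A2), $B\ll\mathbb E[T^*]$ implies $B\ll k/\log N$, so Theorem 3.1 applies. Part (a) follows from Theorem 3.2 and Lemma 4.4.

For (b), (3) gives $\mathbb P\{S_B>(1+4\delta)y\}\le2B\bar F(y)$ for $y\ge y_0$. By (4),
$$\mathbb E[T;\text{admitted}]\le(1+4\delta)\Big(y_0+\int_0^\infty\min\{1,2kB\bar F(y)\}\,dy\Big).$$
Since $\ln(2kB)\sim\ln k$, both the integral and $\mathbb E[T^*]$ are asymptotic to $(\ln k/c_F)^{1/\gamma}$. Also $y_0=o(\mathbb E[T^*])$. Let $\delta\to0$. ∎

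## 5 Proofs for Impossibility Results (Theorems 3.4 and 3.5)

**Proof sketch.** A short queue is likely to empty before it is probed again, but the servers can be idle only about a fraction $\varepsilon$ of the time. This limits the use of low positions and gives Theorem 3.4. For Theorem 3.5 we show that $\Omega(k)$ tasks of a job wait behind tasks that have received little service. The two lemmas needed are in Appendix B.

### 5.1 Proof of Theorem 3.4

Let $r_\ell$ be the total rate of placements at position $\ell$. It equals the rate of departures that leave $\ell-1$ tasks behind. By Little's law, the mean number of idle servers is at most $N(\varepsilon+p_{\rm d})$. Each server is sampled at Poisson rate $\lambda d$, so
$$r_1\le N\lambda d(\varepsilon+p_{\rm d}).$$

Consider a departure that leaves $\ell-1$ tasks. None of them has received service. With probability $e^{-(\ell-1)\psi(\lambda d)}$ they all finish before the server is next sampled, and then the server empties. Two such departures cannot lead to the same emptying, since the server must be sampled between them. Hence
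$$r_1\ge r_\ell\,e^{-(\ell-1)\psi(\lambda d)}\ge r_\ell\,e^{-(\ell-1)\psi(d)}.$$
Dividing by $N\lambda/k$ gives (2).

There is $c>0$ with $e^{\psi(d)}-1\ge cd$ for all $d$. For $d\ge2f_{\max}$ this follows from $\mathbb E[e^{-dX}]\le f_{\max}/d$, and for smaller $d$ from concavity. Summing (2) shows that the expected fraction of tasks placed at positions at most $(1-\delta)h$ is $O(\varepsilon^\delta)=o(1)$.

Finally, $T-T^*$ is at least the waiting time of the job's longest task. Given the assignment, this task is uniform among the $k$. So with probability $1-o(1)$ it has at least $(1-\delta)h-2$ unstarted tasks ahead of it. Those of other jobs have mean size $1$. Those of its own job have conditional mean size $(k-\mathbb E[T^*])/(k-1)=1-o(1)$. Let $\delta\to0$. ∎

### 5.2 Proof of Theorem 3.5

We may assume $p_{\rm d}=o(\varepsilon)$. For a constant $A$, call a task *exposed* if, when it is placed, there is a task directly ahead of it that has received at most $A$ units of service.

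Given the history and the assignment, the remaining sizes of all tasks are independent. A task with age at most $A$ has remaining size above $y$ with probability at least $\bar F(A+y)$.

**(a)** Pass to a subsequence on which $d\varepsilon\le1-c$, with $c>0$. Choose $A$ with $0<\bar F(A)\le c/4$. By Lemma B.1, an admitted job has on average at least $ck/2$ exposed tasks.

Suppose $X$ is bounded. The longest task is exposed with probability at least $c/2$. Its mean wait is then at least $\min\{\mathbb E[(X-A)^+],1-o(1)\}$. So $\mathbb E[T-T^*\mid\text{admitted}]$ is bounded away from zero, while $\mathbb E[T^*]$ is bounded.

Suppose instead that the tail has shape $\gamma>1$, and let $t_k=(\ln k/c_F)^{1/\gamma}$. Then $T^*/t_k\to1$ in probability and in mean. With probability at least $c/4$ the job has at least $ck/4$ exposed tasks. These yield at least $ck/8$ disjoint pairs, each formed by an exposed task and its predecessor.

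Let $y=(1-\delta)2^{-1/\gamma}t_k$. Each pair has total remaining size above $2y$ with probability at least
$$\bar F(y)\bar F(A+y)=k^{-(1-\delta)^\gamma+o(1)}.$$
So $T\ge2y$ with probability at least $c/4-o(1)$. For small $\delta$, the ratio $2y/t_k$ is a constant above one. Since $T\ge T^*$ always, zero queueing delay fails.

**(b)** Take $c_1$ from Lemma B.2, let $c_0=c_1/4$, and choose $A$ with $\bar F(A)\le c_1/8$. Consider the job's first task on each server that it uses. By Lemmas B.1 and B.2, on average at least $c_1k/2$ of these tasks are exposed. So with probability at least $c_1/4$, at least $c_1k/4$ of them are. Their predecessors belong to other jobs.

Define $t_k$ by $k\bar F(t_k)=1$. Regular variation gives $\mathbb E[T^*]=O(t_k)$ and $k\bar F(A+2t_k)\to2^{-a}$. So with probability bounded away from zero, some predecessor has remaining size above $2t_k$. Independently, $T^*\le t_k$ with probability tending to $1/e$. Hence $\mathbb E[T-T^*\mid\text{admitted}]=\Omega(t_k)$. ∎

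## 6 Discussion on Robustness and Correlated Service Times

The simulations in [1] use an overhead with $1/(\varepsilon\log k)\ll d\ll1/\varepsilon$, and four models of task size. For exponential and hyperexponential sizes, Theorem 3.3(b) confirms zero queueing delay, given a suitable buffer. For bounded Pareto sizes, Theorem 3.5(a) shows that no sampling policy achieves it. This failure is asymptotic, and $d\varepsilon$ tends to zero very slowly in those experiments.

In the fourth model the sizes in a job are $ZE_1,\dots,ZE_k$, where $Z$ and the $E_i$ are independent unit exponentials.

**Theorem 6.1.** *In this model, assume (A2). Batch-filling with any buffer size does not achieve zero queueing delay for $1\le d\le c/\varepsilon$, where $c>0$ is a constant. The policy of Lemma 4.5 achieves it whenever $d=\omega(1/(\varepsilon\log k))$.*

*Proof.* For the second claim take $b=\lceil2/(d\varepsilon)\rceil=o(\log k)$. Here $\mathbb E[T^*]\sim\ln k$. By [1, Lemma 4.1], the maximum of at most $k$ independent sums of $o(\log k)$ unit exponentials has mean at most $(1+o(1))\ln k$. Since $\mathbb E[Z]=1$, the claim follows.

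For the first claim assume $p_{\rm d}=o(\varepsilon)$. Lemma B.2 and the case $\ell=1$ of (2) remain valid. A job's factor $Z$ is independent of its assignment. So uses of a server by jobs with $Z\ge1$ number at least $c_1k/e$ per arriving job.

The next use of such a server finds it either idle or still holding that job's last task. The idle case occurs at most $(1+o(1))d\varepsilon k$ times per job. So for small $c$, with probability bounded away from zero, a job waits behind $\Omega(k)$ tasks whose remaining sizes are independent exponentials of mean at least one.

Independently, its own factor is at most $\frac12$ with constant probability. On both events, with probability tending to one, $T\ge(1-o(1))\ln k$ and $T^*\le(\frac12+o(1))\ln k$. ∎

## 7 Conclusions

Under (A1) and (A2), and for the two tail classes considered, we found the probe overhead that sampling policies need for zero queueing delay. The Laplace transform of the task size determines how long the queues must be. The upper tail determines how long they may be without delaying a job. For power-law tails, concentrating a job on few servers can save a polynomial factor in probes over batch-filling with $d\ge1$.

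Our achievability results treat the buffer size as a design parameter. We have not proved them for unlimited buffers, and we have not considered non-uniform probing.

## A Proofs of Lemmas 4.1–4.5

### A.1 Concentration estimates

Choose $L$ with $\log N\ll L\ll k/B$ and $kL\ll N\varepsilon^2$. Under the assumptions of Theorem 3.1, using $m\le N$ and $d\le2/\varepsilon$,
$$dB\to\infty,\qquad L\ll N/(dB),\qquad mL\ll N.$$

We regard a task's size as drawn when its service starts. Let $Z$ be a sum of $[0,1]$-valued terms revealed over time, and let $\hat Z$ be its compensator. For $0<\kappa\le1$, the processes $\exp(\pm\kappa Z-(e^{\pm\kappa}-1)\hat Z)$ are supermartingales (cf. [15]). Therefore
$$\mathbb P\{|Z-\hat Z|>\kappa\hat Z+L/\kappa\}\le2e^{-L}.\tag{5}$$
Sums over the infinite past are handled by truncation. Sampling without replacement does not increase the expectation of a convex function of the sum [16, Theorem 4]. So (5) also holds for a sum over a job's sample, with $\hat Z$ its conditional mean.

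The following facts hold w.o.p. in any given window of length at most $B$.

**(F1)** *Every subinterval $J$ contains at least $N|J|/(2k)-O(L)$ job arrivals. These bring $N|J|\pm o(NB)$ tasks.*

This is (5) with a union bound over a grid of endpoints.

**(F2)** *For every job and every $\ell$, if a fraction $f$ of the queues have length at most $\ell$, the job samples between $fm/2-2L$ and $3fm/2+2L$ of them. If there are $\Phi$ spaces at positions at most $\ell$, it samples at least $\Phi m/(2N)-2LB$ of them.*

This is (5) with $\kappa=\frac12$.

**(F3)** *The number of servers missed by $n$ independent samples is at most $2Ne^{-mn/N}+L$.*

Any $r$ given servers are all missed with probability at most $\pi^r$, where $\pi=(1-m/N)^n$. So the number $Z$ missed satisfies $\mathbb E[e^Z]\le e^{2N\pi}$. The bound therefore fails with probability at most $e^{-L}$.

**(F4)** *If the window has length $t\to\infty$, and server $i$ completes $C_i$ tasks in it, then for some constant $c>0$,*
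$$\sum_i(C_i+1-4t/3)^+=O(Ne^{-ct}+L).$$

We have $C_i\le1+C_i'$, where $C_i'$ is the renewal count at $t$ of the services started at $i$ after the window opens. The $C_i'$ are independent. Pick $\theta>0$ with $\psi(\theta)\ge7\theta/8$. Then $\mathbb P\{C_i'\ge n\}\le e^{-\theta(7n/8-t)}$. So $\xi_i=(C_i'+2-4t/3)^+$ satisfies $\mathbb E[e^{\theta\xi_i/2}]\le1+O(e^{-\theta t/6})$. The Chernoff bound gives the claim.

**(F5)** *All but $o(N)$ servers are regular. This means that in every subinterval, their number of completions is within $o(B)$ of their busy time.*

Let the window start at $0$ and fix $\rho>0$. The number of residual times above $\rho B$ has compensator $\sum\bar F(\rho B-t)$, summed over service starts $t\le0$. The interval $(-(n+1)B,-nB]$ contains at most $NB+A_n$ starts, where $A_n$ is the number of tasks arriving in it. So the compensator is at most
$$\sum_{n\ge0}\bar F(\rho B+nB)(NB+A_n).$$
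Since $\mathbb E[X]<\infty$, we have $B\sum_n\bar F(\rho B+nB)\to0$. Apply (5) first to the arrivals and then to the starts. It shows that $o(N)$ residuals exceed $\rho B$.

By the law of large numbers and independence, at all but $o(N)$ servers the partial sums of the next $2B$ sizes stay within $\rho B$ of their means. Let $\rho\to0$ slowly.

### A.2 Proof of Lemma 4.1

Let $Y(t)\le NB$ be the number of tasks waiting to start service. Define the smoothed backlog
$$\tilde Y(t)=\int_0^\infty\bar F(v)\,Y(t-v)\,dv.$$
By (F1) and (F4), $Y$ varies by $o(NB)$ on $[-\sqrt B,0]$. Also $\int_0^\infty\bar F=1$. Hence $\tilde Y(0)=N\bar Q(0)+o(NB)$ w.o.p.

The process $Y$ increases at task placements and decreases at service starts. By Fubini's theorem, $\tilde Y$ is absolutely continuous with derivative $\nu_{\rm in}-\nu_{\rm out}$, where
$$\nu_{\rm in}(t)=\sum_{\text{placements }u\le t}\bar F(t-u),\qquad \nu_{\rm out}(t)=\sum_{\text{starts }u\le t}\bar F(t-u).$$

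The value $\nu_{\rm in}(0)$ is at most $k\sum\bar F(-u)$, summed over job arrivals $u\le0$. This Poisson sum has mean $N\lambda$ and second moment at most $2N^2$.

The number of busy servers is $N-I(0)=\sum_{\text{starts }u\le0}\mathbf 1\{\text{size}>-u\}$. Its compensator is exactly $\nu_{\rm out}(0)$.

Apply (5) with $\kappa=\varepsilon/8$ to both sums, and use $kL\ll N\varepsilon^2$. W.o.p.,
$$\nu_{\rm in}(0)-\nu_{\rm out}(0)\le I(0)-\big(\tfrac34-o(1)\big)\varepsilon N.$$

Let $\bar y=\frac12(y+y')NB$ and $\mathcal H=\{\tilde Y(0)>\bar y\}$. The process $(\tilde Y-\bar y)^+$ is bounded and stationary, so
$$\mathbb E[\nu_{\rm in}(0)-\nu_{\rm out}(0);\mathcal H]=0.$$
By hypothesis, the integrand is at most $-\varepsilon N/5$ on $\mathcal H$ outside a negligible event $\mathcal N$. Therefore
$$\tfrac15\varepsilon N\,\mathbb P\{\mathcal H\setminus\mathcal N\}\le\mathbb E[\nu_{\rm in}(0);\mathcal N]\le2N\sqrt{\mathbb P\{\mathcal N\}}.$$
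Since $\varepsilon\ge N^{-1/2}$, the event $\mathcal H$ is negligible. ∎

### A.3 Proof of Lemma 4.2

Work in the window $[-B,0]$ and write $q=q_\eta(0)$. At least $\eta N/2$ regular servers have length at most $q$ at time $0$. They had length at most $q+u+o(B)$ just before time $-u$. By (F2),
$$\text{a job arriving at $-u$ samples at least $\eta m/5$ queues of length at most } q+u+o(B).\tag{6}$$
Recall that $k/m=o(B)$. Note also that $\bar Q(0)\ge(1-\eta)q$.

*Batch-filling.* By (6), a job arriving at $-u$ uses only positions at most $q+u+o(B)$. So a regular server that last received a task at $-u$ has length at most $q+o(B)$ at time $0$. One that received nothing in the window has length $o(B)$. Hence $x-\eta\le\bar Q(0)/B\le x+o(1)$, which implies the claim.

*Batch-packing.* Let $g=1-x-2\eta$. If $g\le0$, the claim follows from $x-\eta\le\bar Q(0)/B\le1$. So assume $g>0$. By (6), a job arriving at $-u\in[-gB,0]$ is admitted and uses only queues of length at most $q+u+o(B)$.

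Suppose that such a job uses a regular server. By (1), at a later time $-u'$ that server has length at least
$$B-(u-u')-o(B)\ \ge\ q+u'+2\eta B-o(B).$$
So it stays busy and is not used again. At time $0$ it has $u\pm o(B)$ spaces.

By (F4), the irregular servers receive at most $\sum(B+C_i)=o(NB)$ tasks in the window. One use of a server places at most $B$ tasks. So by (F1), in each interval $J\subset[-gB,0]$ at least $N|J|/B-o(N)$ distinct regular servers are used.

Let $H(v)$ be the fraction of servers with more than $vB$ spaces at time $0$. The last two paragraphs give
$$g-v-o(1)\le H(v)\le1-v+o(1),\qquad0\le v\le g.$$
Also $H(v)<\eta$ for $v\ge g+2\eta$, by the definition of $q$. Integrating over $[0,1]$ yields
$$\tfrac12g^2-o(1)\ \le\ 1-\bar Q(0)/B\ \le\ g-\tfrac12g^2+3\eta+o(1).$$
Finally, $\frac12g^2\ge\frac12-x-2\eta$ and $g-\frac12g^2\le\frac12-\frac12x^2$. ∎

### A.4 Proof of Lemma 4.3

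Work in the window $(0,3j]$, on the event $q_\eta(0)>\delta B$. Fewer than $\eta N$ queues have length at most $12j$ at time $0$. By (F4),
$$G:=\sum_i(C_i+1-4j)^+=o(N/B).$$

Let $n_*=N/(2dB)$. Call a time *$\ell$-crowded* if more than $n_*$ queues have length at most $\ell$ just before it. By (F2) and (1), both policies have the following properties.

- (i) For $\ell\le6j$, a job arriving at a time that is not $\ell$-crowded samples fewer than $k/B$ queues of length at most $\ell$. It raises all of them above $\ell$.
- (ii) A job arriving at a $6j$-crowded time samples at least $k/(5B)$ queues of length at most $6j$. It places at least $jk/(5B)$ tasks at positions at most $7j$.

*Step 1: almost every queue is raised above $6j$.* Server $i$ receives at most $7j+C_i$ tasks at positions at most $7j$. It receives none unless $Q_i(0)\le12j$ or $C_i>5j$. The total is therefore at most
$$11j(\eta N+G)+G\le12\eta Nj.$$
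By (ii), at most $60\eta NB/k\le Nj/(10k)$ jobs arrive at $6j$-crowded times. By (F1), at least $Nj/(3k)$ other jobs arrive in $(0,j]$.

Crowdedness is determined before a job's sample is drawn. So the successive jobs that arrive at times that are not $6j$-crowded have i.i.d. samples. Call a server *missed* if it lies in none of the first $\lfloor Nj/(3k)\rfloor$ of these samples. By (F3), the number of missed servers is at most
$$2Ne^{-dj/4}+L=o\big(N/(dB)\big).$$
By (i), every other server has length above $6j$ at some time in $(0,j]$.

*Step 2: low spaces are created slowly.* Let $\Phi(t)=\sum_i(2j-Q_i(t))^+$. Call a service *late* if its server has completed at least $4j$ tasks in the window by the time it starts. At most $G$ late services start in the window.

On $[j,3j]$, a completion at a server that was not missed can increase $\Phi$ only if that service is late. Missed servers have $o(N/d)$ completions that are not late. For the same reasons, $\Phi(j)\le o(N/d)+o(N/B)$.

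A late service ends in a given interval $J$ with conditional probability at most $f_{\max}|J|$. By (5) on a grid, at most $2f_{\max}G|J|+O(L)$ late services end in $J$, simultaneously for all $J$ in the window. Hence completions in any $J\subset[j,3j]$ increase $\Phi$ by at most
$$o(N/B)\,|J|+o(N/d).$$

*Step 3: no time in $(2j,3j]$ is $j$-crowded.* Let $\Phi_*=jn_*/2=\Theta(N/d)$. By (F2), a job that finds $\Phi>\Phi_*$ samples at least $jk/(8B)-2LB\ge k/B$ spaces at positions at most $2j$.

The job fills at least $k/B$ of these spaces. For batch-filling this is immediate. Batch-packing either fills all of them, or uses at least $k/B$ queues, each shorter than $2j$.

By (F1) and Step 2, over an interval $J\subset[j,3j]$ on which $\Phi>\Phi_*$, the net change of $\Phi$ is at most
$$o(N/d)-N|J|/(3B).$$
So $\Phi$ cannot exceed $\Phi_*$ throughout $[j,2j]$. Once it has reached $\Phi_*$ or below, it stays at most $2\Phi_*$. Each queue of length at most $j$ contributes at least $j$ to $\Phi$. So there are at most $n_*$ such queues throughout $[2j,3j]$.

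*Step 4: counting idle servers.* By (i), every server sampled in $(2j,3j]$ is left with at least $j$ waiting tasks. Let $\tau_i$ be the time from the last sampling of server $i$ until time $3j$. Let $W_i$ be the total size of the first $j$ services that start at $i$ strictly after that sampling. If $i$ is idle at time $3j$, then $\tau_i\ge\min\{W_i,j\}$.

Given all arrival times and samples, the $W_i$ are i.i.d. copies of $S_j$. By (F1), (F3) and $mL\ll N$,
$$\#\{i:\tau_i\ge t\}\le3Ne^{-dt/2}+L\qquad\text{for all }t\le j.$$
Now apply (5) with $\kappa=1$. Using $\psi(d/2)\ge\psi(d)/2$ and $d\ge\psi(d)$, we get
$$I(3j)\le6N\,\mathbb E\big[e^{-d\min\{S_j,j\}/2}\big]+3L\le12Ne^{-j\psi(d)/2}+3L.$$
This is $o(\varepsilon N)$, because $j\gg h$. ∎

### A.5 Proof of Lemma 4.4

We use the classical truncation method (see [14]). Note that $y\ge y_0\gg B$.

*All moments finite.* Let $\theta=(1-\delta)\Lambda(y)/y$. Then $\theta$ is bounded. There is also a constant $u_0$ such that $\theta u\le(1-\delta/2)\Lambda(u)$ for $u_0\le u\le y$. Since $\bar F^{\delta/2}$ is integrable,
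$$\mathbb E\big[e^{\theta\min\{X,y\}}\big]=1+\theta\int_0^ye^{\theta u}\bar F(u)\,du\le e^{C\theta}.$$
So the probability in (3) is at most $e^{-\theta(1+3\delta)y}\le\bar F(y)^{1+\delta}$.

*Power law.* Fix a small $\rho>0$. The probability that two of the $B$ tasks exceed $\rho y$ is at most $B^2\bar F(\rho y)^2=o(B\bar F(y))$. Otherwise, the event in (3) forces the tasks of size at most $\rho y$ to sum to more than $4\delta y$.

Let $\theta=(a+1)\ln y/(\delta y)$. We have $e^u\le1+u+u^pe^u$ for $u\ge0$. So for small enough $\rho$ and large $y$,
$$\mathbb E\big[e^{\theta X\mathbf 1\{X\le\rho y\}}\big]\le1+\theta+\theta^p\,\mathbb E[X^p]\,y^{\rho(a+1)/\delta}\le e^{2\theta}.$$
The remaining probability is thus at most $e^{-4\delta\theta y+2\theta B}\le y^{-(a+1)}=o(\bar F(y))$. This proves (3).

Now split a job's tasks into $\lfloor k/B\rfloor$ blocks of size $B$, ignoring any remainder. Let $u=k\bar F(y)$. By (3), some block sum exceeds $(1+4\delta)y$ with probability at most
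$$\min\{1,\ \mathbb P\{T^*>y\}+\zeta u\},\qquad\text{where }\zeta\to0.$$
Also $\mathbb P\{T^*>y\}\ge1-e^{-u}$. Treating $u\le\zeta^{-1/2}$ and $u>\zeta^{-1/2}$ separately, the bound is at most $(1+o(1))\mathbb P\{T^*>y\}$, uniformly in $y\ge y_0$. Integration gives
$$M(\lfloor k/B\rfloor,B)\le(1+4\delta)\big(y_0+(1+o(1))\mathbb E[T^*]\big).$$
Let $\delta\to0$. ∎

### A.6 Proof of Lemma 4.5

Choose $L$ as in A.1, with $b$ in place of $B$. Every busy server holds a group that would also be present if all groups were served at once by infinitely many servers. The number of groups in that system is a Poisson sum with terms at most $k$ and mean $N\lambda$. By (5) it is at most $N\lambda+o(\varepsilon N)$ w.o.p.

By (5) again, an arriving job w.o.p. samples at least $(1-o(1))\varepsilon m\ge\lceil k/b\rceil$ idle servers. ∎

## B Lemmas Needed for Impossibility Results

**Lemma B.1.** *Under a sampling policy with $p_{\rm d}=o(\varepsilon)$, the expected number of tasks that a job places and that are not exposed is at most $\big((1+o(1))d\varepsilon+\bar F(A)\big)k$.*

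*Proof.* Such a task is either at position 1, or at position 2 behind a service longer than $A$. The first kind is bounded by (2). Services longer than $A$ start at rate at most $N\lambda\bar F(A)$. During each of them, at most one task is placed at position 2. ∎

**Lemma B.2.** *Under batch-filling with $d\ge1$, any buffer size and $p_{\rm d}=o(\varepsilon)$, a job uses on average at least $c_1k$ servers for large $N$. The constant $c_1>0$ depends only on the law of $X$. This holds for any mean-one sizes, even if they are dependent within a job.*

*Proof.* Fix $K\ge1$ with $\int_K^\infty\bar F\le\frac15$. Let $N_0$ be the number of servers with no completion in $(0,K]$. At time $0$, such a server is idle or has residual time above $K$. So Little's law gives $\mathbb E[N_0]\le(\frac15+o(1))N$.

Let $U$ be the number of pairs (job, server) such that the job uses the server during $(0,K]$. Define
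$$\Psi(t)=\min_{\mu\in\mathbb Z}\Big[\sum_i(Q_i(t)-\mu)^++\mu N/2\Big],$$
and let $\mu$ attain the minimum at time $0$. At least $N/2$ queues then have length at most $\mu$.

Bound $\Psi(K)$ by evaluating at $\mu-1$. The term of a server that is not used and has a completion does not increase. Any other term increases by at most one plus the number of tasks placed there above position $\mu$. With $D$ the total number of tasks placed above position $\mu$,
$$\Psi(K)-\Psi(0)\le-N/2+N_0+U+D.$$

We claim that $D\le8KU$ w.o.p. If $U>N/4$, this holds because at most $2NK$ tasks arrive w.o.p.

If $U\le N/4$, then at least $N/4$ queues have length at most $\mu$ throughout. By (5), every job samples at least $m/5\ge k/5$ of them. A job that places a task above position $\mu+1$ must use all of those servers. So such jobs place at most $5U$ tasks in total. At most $U$ tasks are placed at position $\mu+1$. This proves the claim.

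The increment $\Psi(K)-\Psi(0)$ is at most the number of arriving tasks. So its positive part is integrable and receives $o(1)$ from negligible events. By stationarity its mean is zero. Therefore $9K\,\mathbb E[U]\ge N/4$ for large $N$. Dividing by the mean number $N\lambda K/k$ of jobs gives the lemma with $c_1=1/(36K^2)$. ∎
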